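# Mesh Independent Quadratic Convergence of a Newton-Krylov-Schwarz Method with Elementwise Relinearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite element discretizations of strongly elliptic quasilinear equations whose coefficients have bounded continuous derivatives in $(u,\nabla u)$. The Newton-Krylov-Schwarz theory of Cai and Dryja is local, and it requires a mesh independent Lipschitz bound for the Jacobian in the energy norm. This bound can fail for smooth equations that are nonlinear in the gradient. We remove both restrictions by relinearizing a small fraction of the elements during the inner iteration. The modified method converges globally and superlinearly, and it converges quadratically if the derivatives of the coefficients are pointwise Lipschitz. The constants depend neither on the mesh size nor on the number of subdomains, and no regularity of the solution is needed. In the Lipschitz case, on quasi-uniform or algebraically graded meshes with $n$ elements, a bounded initial error is reduced to $\varepsilon$ with $n\log_2\log_2(1/\varepsilon)+O(n)$ element evaluations and $O(\log(1/\varepsilon))$ applications of the Schwarz preconditioner. For coefficients that are only measurable in space, we show that this number of evaluations is optimal, including its leading constant.

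## 1. Introduction

Newton-Krylov-Schwarz (NKS) methods solve a nonlinear finite element problem by an inexact Newton iteration [7], whose linear systems are preconditioned by overlapping domain decomposition. For monotone quasilinear equations, Cai and Dryja [5] proved two results. A Schwarz preconditioned Richardson iteration converges globally at a mesh independent linear rate. NKS converges locally, and quadratically if the inner solves are accurate enough, provided that the Jacobian is Lipschitz continuous in the energy norm. The second result is mesh independent only if that Lipschitz constant is.

This proviso is still present in later work. The mesh independence principles [1, 18] need a differentiable operator with a Lipschitz type condition on its derivative. Bringmann, Brunner and Praetorius [3] obtain global linear and local quadratic convergence of a damped Newton method, uniformly in the discrete space. They assume a locally Lipschitz Fréchet derivative in the energy space, and their applications are semilinear. For gradient nonlinearities with an energy, damped Newton methods are known to converge [10, 11], but these analyses give no uniform quadratic rate. In fact, Karátson [14] showed, within a class of elliptic problems, that mesh independent quadratic convergence of Newton's method is confined to semilinear equations. Nonlinear elimination and nonlinear Schwarz preconditioning [4, 8, 16] take a different route and solve nonlinear subproblems.

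In this paper we keep all subdomain problems linear and change NKS in one essential respect. An element is linearized again during the inner iteration if the iterate has moved too far on that element. We prove that an arbitrarily small fixed fraction of extra element evaluations gives mesh independent quadratic convergence (Theorem 1), and we bound the total work (Theorem 2). We then show that some such modification is necessary, and that the number of evaluations is optimal (Theorems 3–5).

Selective updating is itself an old device. It appears as device bypass in circuit simulation [17], as fluid relinearization in robotics [12], and as partial updating in Karmarkar's method [13], where updates are also counted by charging them to the movement of the iterates. The contribution here is the choice of threshold, the resulting convergence theory, and the matching lower bounds.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral domain with a conforming, shape regular triangulation into $n$ simplices $T$. Each simplex is assumed to have a vertex inside $\Omega$; other simplices would not enter the discrete problem. Let $V_h\subset H_0^1(\Omega)$ be the continuous piecewise linear functions, $a(u,v)=(\nabla u,\nabla v)_{L^2}$, and $\|v\|_a^2=a(v,v)$. For counting elements, we assume that there is $\alpha\in(0,2]$ such that

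$$\sum_T y_T^\alpha\le Cn\Big(\sum_T|T|\,y_T^2\Big)^{\alpha/2}\qquad\text{for all }y_T\ge0.\tag{1}$$

Quasi-uniform meshes satisfy (1) with $\alpha=2$. We call a mesh algebraically graded if $\sum_T(n|T|)^{-\beta}\le Cn$ for some $\beta>0$. By Hölder's inequality, such meshes satisfy (1) with $\alpha=2\beta/(1+\beta)$.

Let $V_h=V_0+V_1+\dots+V_N$ be a decomposition into a coarse space and the spaces of $N$ overlapping subdomains. With the restrictions $R_i$ and the matrices $A_i$ of $a(\cdot,\cdot)$ on $V_i$, set

$$M^{-1}=\sum_{i=0}^NR_i^TA_i^{-1}R_i,\qquad\|v\|^2=\langle Mv,v\rangle,\qquad\|r\|_*^2=\langle r,M^{-1}r\rangle .$$

Thus $\|\cdot\|_*$ is the dual norm of $\|\cdot\|$, and it is computable. Our only assumption on the decomposition is

$$c\|v\|_a\le\|v\|\le C\|v\|_a\qquad\forall v\in V_h.\tag{2}$$

By the theory of Dryja and Widlund [9], (2) holds independently of $h$, of the subdomain diameter $H$, and of $N$, when the coarse mesh is shape regular and the overlap is proportional to $H$.

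Write $Dv=(v,\nabla v)$, $p=(p_0,p')\in\mathbb R^{1+d}$ and $\mathbf a=(a_0,\dots,a_d)$. Given $f\in H^{-1}(\Omega)$, we seek $u^*\in V_h$ with

$$\langle G(u^*),v\rangle:=\int_\Omega\mathbf a(x,Du^*)\cdot Dv\,dx-\langle f,v\rangle=0\qquad\forall v\in V_h.\tag{3}$$

We assume throughout that

- **(A1)** $\mathbf a(x,p)$ is measurable in $x$ and $C^1$ in $p$, and $\mathbf a(\cdot,0)\in L^2(\Omega)$;
- **(A2)** the Jacobian matrix $\mathbf a_p$ satisfies $|\mathbf a_p(x,p)|\le C_0$;
- **(A3)** $\mathbf a_p(x,p)\xi\cdot\xi\ge c_0|\xi'|^2$ for all $\xi=(\xi_0,\xi')$, with $c_0>0$.

No symmetry is required. These conditions are weaker than (A1–3) of [5]. For the quadratic estimates we add

- **(A4)** $|\mathbf a_p(x,p)-\mathbf a_p(x,\bar p)|\le\gamma|p-\bar p|$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Omega$, $c_0$, $C_0$, the shape regularity, the constants in (1) and (2), and the parameters $\mu,\Lambda,\ell$ fixed below.

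Condition (A4) does not imply the Lipschitz hypothesis of [5]. Take $f=0$, $a_1=p_1+\frac12\sin p_1$ and $a_i=p_i$ for $i\ne1$, so that $u^*=0$. On a quasi-uniform mesh, let $u_0$ be a nodal basis function, scaled so that $s=\partial_1u_0$ has $\max|s|=1$. Then $\|u_0\|_a$ is of order $h^{d/2}$. The exact Newton iterate $u_1$ satisfies

$$|\langle G'(u_0)u_1,u_0\rangle|=\frac12\int_\Omega(\sin s-s\cos s)\,s\,dx\ge\frac18\int_\Omega s^4\,dx\ge ch^d .$$

Hence $\|u_1\|_a\ge ch^{-d/2}\|u_0\|_a^2$, and the Lipschitz constant of $G'$ grows at least like $h^{-d/2}$.

We shall let each element have its own linearization point. For a piecewise linear, possibly discontinuous function $z$ and for $v,w\in V_h$, define

$$\langle L(z)w,v\rangle=\sum_T\int_T\mathbf a_p(x,Dz)Dw\cdot Dv\,dx,$$

$$\langle G_z(w),v\rangle=\sum_T\int_T\big[\mathbf a(x,Dz)+\mathbf a_p(x,Dz)D(w-z)\big]\cdot Dv\,dx-\langle f,v\rangle .$$

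The map $G_z$ is affine with linear part $L(z)$. For $u\in V_h$, the equation $G_u(w)=0$ is the Newton equation at $u$. An *evaluation* of $T$ at $z$ is the computation of the element residual and the element Jacobian at $z|_T$. A classical Newton step takes $n$ evaluations.

**Lemma 1.** *There are mesh independent constants $\mu>0$ and $\Lambda\ge2\mu$ such that, for all $z$ and all $u,v\in V_h$,*

$$\langle L(z)v,v\rangle\ge\mu\|v\|^2,\qquad\|L(z)v\|_*\le\Lambda\|v\|,$$

$$\langle G(u)-G(v),u-v\rangle\ge\mu\|u-v\|^2,\qquad\|G(u)-G(v)\|_*\le\Lambda\|u-v\|.$$

*Proof.* The first line follows from (A2), (A3), Friedrichs' inequality and (2). The second follows from the first, since $G(u)-G(v)=\int_0^1L(v+t(u-v))(u-v)\,dt$. ∎

Consequently (3) has a unique solution, and

$$c\|u-u^*\|_a\le\|G(u)\|_*\le C\|u-u^*\|_a\qquad\forall u\in V_h.\tag{4}$$

## 2. A Poisson-Schwarz Step with Approximate Residuals

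In this section we examine the Richardson step of [5], which is Zarantonello's iteration [20] in the metric of $M$, when its residual is taken from $G_z$. Its relaxation parameter is computed from $\mu$ and $\Lambda$, which we assume to be known. Put

$$\tau=\mu/\Lambda^2,\qquad q=(1-\mu^2/\Lambda^2)^{1/2},\qquad\theta=(1+q)/2 .$$

Then $\sqrt3/2\le q<\theta<1$.

**Lemma 2.** *For every $v\in V_h$ and every functional $r$ on $V_h$,*

$$\|G(v-\tau M^{-1}r)\|_*\le q\|r\|_*+2\|r-G(v)\|_* .$$

*Proof.* First let $r=G(v)$. Put $s=-\tau M^{-1}r$ and $y=G(v+s)-G(v)$. Since $\|s\|=\tau\|r\|_*$, Lemma 1 gives

$$\|r+y\|_*^2=\|r\|_*^2-\frac2\tau\langle y,s\rangle+\|y\|_*^2\le(1-2\tau\mu+\tau^2\Lambda^2)\|r\|_*^2=q^2\|r\|_*^2 .$$

For general $r$, the left side of the assertion is therefore at most $q\|G(v)\|_*+\Lambda\tau\|r-G(v)\|_*$. Now use $q\le1$ and $\Lambda\tau\le1$. ∎

The same computation applies to $y=L(z)s$. Hence one or more steps of GMRES, preconditioned by $M$ and minimizing $\|\cdot\|_*$, produce $s$ with

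$$\|r+L(z)s\|_*\le q\|r\|_*.\tag{5}$$

To measure movement on an element, we use $|w|_T=\max_T|Dw|$. For an affine function $w$ the maximum is attained at a vertex. Mapping to a reference element gives $|T|\,|w|_T^2\le C\|Dw\|_{L^2(T)}^2$, and so

$$\Big(\sum_T|T|\,|w|_T^2\Big)^{1/2}\le C\|w\|\qquad\forall w\in V_h.\tag{6}$$

**Lemma 3.** *Let $w\in V_h$, and suppose that $|w-z|_T\le\lambda$ for all $T$.*

*(a) For each $R>0$ there is a bounded, nondecreasing, mesh independent function $\omega_R$ with $\omega_R(0+)=0$ such that*

$$\|G(w)-G_z(w)\|_*\le\lambda\,\omega_R(\lambda)\qquad\text{whenever }\|w\|_a\le R\text{ or }\lambda>1 .$$

*(b) Under (A4),*

$$\|G(w)-G_z(w)\|_*\le C\gamma\lambda\Big(\sum_T|T|\,|w-z|_T^2\Big)^{1/2}.$$

*Proof.* We have $\|G(w)-G_z(w)\|_*\le C\|\rho\|_{L^2}$, where

$$\rho=\int_0^1\big[\mathbf a_p(x,Dz+tD(w-z))-\mathbf a_p(x,Dz)\big]D(w-z)\,dt .$$

Under (A4), $|\rho|\le\frac12\gamma\lambda|w-z|_T$ on $T$. This proves (b).

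For (a), the bound $|\rho|\le2C_0\lambda$ always holds, and it settles the case $\lambda>1$. For $\lambda\le1$ and $S\ge1$, let

$$o_S(x,\lambda)=\sup\big\{|\mathbf a_p(x,p)-\mathbf a_p(x,\bar p)|:\ |p|,|\bar p|\le S+1,\ |p-\bar p|\le\lambda\big\}.$$

Where $|Dw|\le S$, we have $|\rho|\le\lambda\,o_S$. The remaining set has measure at most $CR^2/S^2$. Hence

$$\|\rho\|_{L^2}\le\lambda\min\Big\{2C_0|\Omega|^{1/2},\ \inf_{S\ge1}\big(\|o_S(\cdot,\lambda)\|_{L^2}+CR/S\big)\Big\}.$$

For fixed $S$, (A1), (A2) and dominated convergence give $\|o_S(\cdot,\lambda)\|_{L^2}\to0$ as $\lambda\to0$. The minimum is thus nondecreasing in $\lambda$ and tends to zero with $\lambda$. ∎

## 3. A Newton-Krylov-Schwarz Method with Relinearization

We now describe an outer-inner iteration. The inner iteration stores a function $z$ with its element data, and it obtains all residuals from the following procedure, in which $\lambda$ is a threshold.

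> $\operatorname{Res}(w)$: For every $T$ with $|w-z|_T>\lambda$, set $z|_T:=w|_T$ and evaluate $T$. Then return $G_z(w)$.

An evaluation made by this procedure is called a *renewal*. The test needs only nodal values. A renewal changes one element matrix and one element vector, and it leaves the preconditioner unchanged.

**Algorithm 1 (Inner iteration).** Let $K\ge1$ and $0<\eta\le\frac12$. Let all elements be evaluated at $u\in V_h$, and let $g=\|G(u)\|_*>0$. Set $z=v_0=u$, $r_0=G(u)$ and $\lambda=Kg$. For $j=0,1,\dots$:

1. If $\|r_j\|_*\le\eta g$, return $v_j$.
2. By at most $\ell$ preconditioned Krylov steps, find $s_j$ with $\|r_j+L(z)s_j\|_*\le q\|r_j\|_*$. Put $w=v_j+s_j$ and $r=\operatorname{Res}(w)$.
3. If $\|r\|_*>\theta\|r_j\|_*$, put instead $w=v_j-\tau M^{-1}r_j$ and $r=\operatorname{Res}(w)$.
4. If still $\|r\|_*>\theta\|r_j\|_*$, return $v_j$. Otherwise set $v_{j+1}=w$ and $r_{j+1}=r$.

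Here $\ell\ge1$ is any fixed restart length, and step 2 is possible by (5). If no renewal occurs, every Krylov step is accepted. Algorithm 1 is then the ordinary restarted Krylov-Schwarz solution of the Newton equation, with relative tolerance $\eta$.

**Algorithm 2 (NKS with relinearization).** Choose any $u_0\in V_h$ and evaluate all elements there. For $k=0,1,\dots$, while $g_k:=\|G(u_k)\|_*>0$:

1. Apply Algorithm 1 to $u_k$ with parameters $K_k$ and $\eta_k$. Evaluate all elements at its result $v$.
2. If $\|G(v)\|_*\le qg_k$, set $u_{k+1}=v$. Otherwise reject $v$, set $u_{k+1}=u_k-\tau M^{-1}G(u_k)$, and evaluate all elements there.

The constant $\gamma$ is not used by either algorithm. We prepare the main theorem by three lemmas on one run of Algorithm 1. A *cycle* is an index $j$ for which step 2 is executed, and the arguments of $\operatorname{Res}$ are called *trial points*. Let $W_i$ consist of $v_i$ and of all trial points of the cycles $j\ge i$.

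**Lemma 4.** *There are at most $\lceil\log\eta/\log\theta\rceil$ cycles. Moreover, there are numbers $Y_T\ge0$ such that*

$$\Big(\sum_T|T|\,Y_T^2\Big)^{1/2}\le Cg,\tag{7}$$

$$|w-w'|_T\le\theta^{i/2}Y_T\qquad\text{for every cycle }i\text{ and all }w,w'\in W_i.\tag{8}$$

*Proof.* Steps 1 and 4 give $\eta g<\|r_j\|_*\le\theta^jg$ in every cycle. This bounds the number of cycles. By Lemma 1, $\mu\|s_j\|\le\|L(z)s_j\|_*\le2\theta^jg$. Also $\|M^{-1}r_j\|=\|r_j\|_*\le\theta^jg$. Put

$$y_{j,T}=|s_j|_T+\tau|M^{-1}r_j|_T,\qquad Y_T=2\sum_j\theta^{-j/2}y_{j,T},$$

where the sum runs over the cycles. By Minkowski's inequality and (6), the left side of (7) is at most $C\sum_j\theta^{j/2}g\le Cg$.

A trial point of cycle $j$ lies within $y_{j,T}$ of $v_j$ in $|\cdot|_T$, and $v_{j+1}$, if defined, is such a point. Therefore every $w\in W_i$ satisfies

$$|w-v_i|_T\le\sum_{j\ge i}y_{j,T}\le\tfrac12\theta^{i/2}Y_T .$$

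This proves (8). ∎

**Lemma 5.** *The total number of renewals is at most $CnK^{-\alpha}$, whatever the number of cycles.*

*Proof.* Suppose that $T$ is renewed $m_T\ge1$ times. Let $i=0$ if $m_T=1$. Otherwise let $i$ be the cycle in which its next to last renewal occurs. A cycle calls $\operatorname{Res}$ at most twice, so $m_T-1\le2(i+1)$. The values of $z|_T$ just before and just after the last renewal are restrictions of two members of $W_i$. By (8),

$$\lambda<\theta^{i/2}Y_T\le\theta^{(m_T-3)/4}Y_T .$$

The sequence $m\theta^{\alpha(m-3)/4}$ is bounded, so $m_T\le C(Y_T/\lambda)^\alpha$. This is also true when $m_T=0$. By (1) and (7),

$$\sum_Tm_T\le Cn(g/\lambda)^\alpha=CnK^{-\alpha}.\qquad∎$$

**Lemma 6.** *There is a bounded, nondecreasing function $\omega$ with $\omega(0+)=0$, which depends on $\mathbf a$ and $f$ but not on the mesh, such that the result $v$ of Algorithm 1 satisfies*

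$$\|G(v)\|_*\le\big(\eta+CK\omega(Kg)\big)g.\tag{9}$$

*Under (A4),*

$$\|G(v)\|_*\le\eta g+C\gamma Kg^2.\tag{10}$$

*Proof.* Let $E$ be the largest value of $\|G(w)-\operatorname{Res}(w)\|_*$ during the run. Then $\|G(v_j)-r_j\|_*\le E$ for all $j$. If the run ends in step 1, then $\|G(v)\|_*\le\eta g+E$. If it ends in step 4, Lemma 2 applied to the trial point of step 3 gives

$$\theta\|r_j\|_*<\|r\|_*\le q\|r_j\|_*+3E,$$

so that $\|r_j\|_*\le6E/(1-q)$. In both cases

$$\|G(v)\|_*\le\eta g+\frac{7E}{1-q}.$$

It remains to bound $E$. After the renewals in a call $\operatorname{Res}(w)$, each $z|_T$ is the restriction of a member of $W_0$. Hence

$$|w-z|_T\le\min\{\lambda,Y_T\}.$$

Under (A4), Lemma 3(b) and (7) give $E\le C\gamma\lambda g=C\gamma Kg^2$. This proves (10).

For (9), note that $\lambda\le1$ implies $g\le1$. In that case (4), (7) and (8) show that every trial point satisfies

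$$\|w\|_a\le\|u^*\|_a+Cg\le R:=C\big(1+\|f\|_{H^{-1}}+\|\mathbf a(\cdot,0)\|_{L^2}\big).$$

Lemma 3(a) thus applies for every $\lambda$ and gives $E\le\lambda\omega_R(\lambda)$. Take $\omega=\omega_R$. ∎

We can now state the main result. Let $e_k=u^*-u_k$.

**Theorem 1.** *Assume (A1)–(A3), (1) and (2). For every $u_0\in V_h$ and all parameters $K_k\ge1$ and $0<\eta_k\le\frac12$, Algorithm 2 has the following properties. The constants and the function $\omega$ are independent of $h$, $H$, $N$ and $u_0$.*

*(i) The convergence is global: $\|e_k\|_a\le Cq^k\|e_0\|_a$.*

*(ii) For all $k$,*

$$\|e_{k+1}\|_a\le C\big(\eta_k+K_k\,\omega(CK_k\|e_k\|_a)\big)\|e_k\|_a .$$

*In particular, if $K_k$ is constant and $\eta_k\to0$, the convergence is superlinear, uniformly in the mesh.*

*(iii) If (A4) holds and $\eta_k\le g_k$, then for all $k$*

$$\|e_{k+1}\|_a\le C(1+\gamma K_k)\|e_k\|_a^2 .$$

*(iv) Step $k$ uses at most $C\log(1/\eta_k)$ applications of $M^{-1}$ and products with an assembled matrix. It uses at most $(1+CK_k^{-\alpha})n$ evaluations, and $n$ more in case of a rejection. There is no rejection if $K_k\omega(K_kg_k)\le c$.*

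*Proof.* By Lemma 2, both outcomes of step 2 of Algorithm 2 give

$$g_{k+1}\le\min\{qg_k,\ \|G(v)\|_*\}.\tag{11}$$

Together with (4), this yields (i). Inserting (9) and (10) yields (ii) and (iii). The counts in (iv) follow from Lemmas 4 and 5. The last assertion follows from (9), because $\eta_k\le\frac12$ and $q\ge\sqrt3/2$. ∎

For constant $K_k=K$, parts (ii) and (iii) give both the linear and the quadratic estimate of [5, Theorem 2], without the energy norm Lipschitz hypothesis. Part (i) removes the need for a good initial guess. Near the solution, the assembly cost of a step exceeds that of a Newton step by at most the factor $1+CK^{-\alpha}$. If $K_k$ grows slowly, the excess over the whole iteration is only $O(n)$.

**Theorem 2.** *In addition to the assumptions of Theorem 1, let (A4) hold, and let $\|e_0\|_a\le R_0$. Take $K_k=(k+1)^{2/\alpha}$ and $\eta_k=\min\{\frac12,g_k\}$. For $0<\varepsilon\le\frac14$, Algorithm 2 reaches $\|e_k\|_a\le\varepsilon$ with at most*

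$$n\big(\log_2\log_2(1/\varepsilon)+C\big)$$

*evaluations and at most $C\log(1/\varepsilon)$ applications of $M^{-1}$ and matrix-vector products. Here $C$ also depends on $\gamma$ and $R_0$.*

*Proof.* By (10), $\|G(v)\|_*\le C_1K_kg_k^2$ in step $k$, with $C_1\ge1$. Put $\chi_k=2^{2/\alpha}C_1K_kg_k$, so that $\chi_k\ge g_k$. Since $K_{k+1}\le2^{2/\alpha}K_k$, (11) gives

$$\chi_{k+1}\le\chi_k^2,\qquad\chi_k\le C(k+1)^{2/\alpha}q^k .$$

Thus $\chi_{k_0}\le\frac12$ for some $k_0\le C$. For $k\ge k_0$ we have $\chi_k\le2^{-2^{k-k_0}}$. For these $k$ there is no rejection, because $\|G(v)\|_*\le\chi_kg_k\le g_k/2$.

Choose $c\le1$ so that $g_k\le c\varepsilon$ implies $\|e_k\|_a\le\varepsilon$, and stop at the first index $k_*$ that passes this test. Then $k_*\le\log_2\log_2(1/\varepsilon)+C$. The number of evaluations is at most

$$n(1+k_*+k_0)+Cn\sum_{k\ge0}(k+1)^{-2},$$

which proves the first bound.

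For the second, we sum $\log(1/\eta_k)$ over $k<k_*$. Each of the at most $k_0$ initial terms is bounded by $C\log(1/\varepsilon)$. For $k_0\le k<k_*$ we have $\eta_k=g_k$. From $\chi_{k+1}\le\chi_k^2$ and $\chi_{k_*-1}>c\varepsilon$ we obtain

$$\log\frac1{\eta_k}\le\log\frac1{\chi_k}+C(k+1)\le2^{k+1-k_*}\log\frac1{c\varepsilon}+C(k+1).$$

The sum is at most $C\log(1/\varepsilon)+Ck_*^2\le C\log(1/\varepsilon)$. ∎

The number of Schwarz applications has the same order as for the Richardson method of [5], or for a single linear problem. The saving is in the evaluations of the nonlinearity, for which a mesh independent linear rate gives only the bound $O(n\log(1/\varepsilon))$.

## 4. Lower Bounds

In this section we show that the evaluation counts cannot be improved under (A1)–(A4). The examples have coefficients that jump between elements. We make no optimality claim for smaller classes with smoothness in $x$. The arguments follow the resisting oracle tradition; see [2, 6] for lower bounds in optimization, including double logarithmic ones.

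For each $T$, let $\varphi_T$ be the nodal basis function of an interior vertex of $T$, scaled so that $\nu_T=\nabla\varphi_T|_T$ is a unit vector. Shape regularity gives

$$|T|\le\|\varphi_T\|_a^2\le C|T|.\tag{12}$$

Let $\mathcal C$ be the class of problems (3) with $f=0$, $a_0=0$ and

$$(a_1,\dots,a_d)(x,p)=p'+\sigma_T(\nu_T\cdot p')\,\nu_T\qquad(x\in T),$$

where $\sigma_T\in C^\infty(\mathbb R)$ and

$$|\sigma_T'|\le\tfrac12,\qquad|\sigma_T''|\le\tfrac12,\qquad\sum_T|T|\sup|\sigma_T|^2\le1+|\Omega| .$$

These problems satisfy (A1)–(A4) with $c_0=\gamma=\frac12$ and $C_0=\frac32$. Testing (3) with $u^*$ gives $\|u^*\|_a^2\le1+|\Omega|$. Thus Theorem 2, with $u_0=0$, applies uniformly on $\mathcal C$. We write $t_T=\nu_T\cdot\nabla u^*|_T$.

A *method* is a deterministic procedure, with Borel measurable decisions, that knows the mesh and the class but learns the $\sigma_T$ only through evaluations. An evaluation of $T$ at a chosen point $t$ may return $\sigma_T(t)$ and all its derivatives, which includes the information used by Algorithm 2. All other computation is free. After finitely many evaluations the method returns $\hat u\in V_h$. It has *accuracy* $\varepsilon$ if $\|\hat u-u^*\|_a\le\varepsilon$ for every problem in $\mathcal C$.

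For a fixed element $T$, let $x_1,\dots,x_{m_T}$ be its successive evaluation points, and append the output value $x_{m_T+1}=\nu_T\cdot\nabla\hat u|_T$. Then

$$\sum_T|T|\,|x_{m_T+1}-t_T|^2\le\|\hat u-u^*\|_a^2.\tag{13}$$

Fix a smooth function $\psi$ with $0\le\psi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $c_\psi=1/\max\{1,\|\psi'\|_\infty,\|\psi''\|_\infty\}$.

We begin with methods that work in *sweeps*, each of which evaluates every element once. Newton's method with any damping or line search is of this kind.

**Theorem 3.** *Let $\min_T|T|^{1/2}\le\varepsilon<1$. For every method of accuracy $\varepsilon$, there is a problem in $\mathcal C$ on which some element is evaluated at least $c\log(1/\varepsilon)-1$ times. In particular, no method that works in sweeps reaches accuracy $\varepsilon$ in $o(\log(1/\varepsilon))$ sweeps uniformly in the mesh.*

*Proof.* Let $T$ be a smallest element. We take $\sigma_T=\sigma$ and set the other functions to zero. Define $w\in V_h$ by $a(w,v)=|T|\,\nu_T\cdot\nabla v|_T$ for all $v\in V_h$, and let $\zeta=\nu_T\cdot\nabla w|_T$. Then $\zeta^2|T|\le\|w\|_a^2=\zeta|T|$. Testing with $\varphi_T$ and using (12), we obtain $c\le\zeta\le1$. The solution is $u^*=-\sigma(t_T)w$, where $t_T$ is the unique root of $t+\zeta\sigma(t)=0$.

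Put $\vartheta=\zeta c_\psi/16$ and $\rho_i=\vartheta^i|T|^{-1/2}$. Let $m$ be the largest integer with $\vartheta^m\ge\varepsilon$. Then $m\ge c\log(1/\varepsilon)-1$, and $\rho_i\ge1$ for $i\le m$. Suppose that the method always evaluates $T$ fewer than $m$ times.

We construct functions $\sigma^i$, with roots $t_i$, such that $\sigma^i$ is constant on $I_i=[t_i-\rho_i,t_i+\rho_i]$ and the run on $\sigma^i$ has $x_1,\dots,x_i\notin I_i$. Start with $\sigma^0=0$ and $t_0=0$. Given $\sigma^i$, consider the two functions

$$\sigma^i(t)\pm\tfrac18c_\psi\rho_i\,\psi\big(2(t-t_i)/\rho_i\big).$$

Both satisfy the derivative bounds, because $\sigma^i$ is constant on $I_i$ and $\rho_i\ge1$. Both are bounded by $\frac18\sum_j\rho_j\le\rho_0$, so they define problems in $\mathcal C$. They agree with $\sigma^i$ outside $I_i$, and hence they produce the same $x_1,\dots,x_{i+1}$.

The two functions are constant for $|t-t_i|\le\rho_i/2$, and their roots are $t_i\mp2\rho_{i+1}$. The intervals of radius $\rho_{i+1}$ about these roots are disjoint and lie in that range. One of them misses $x_{i+1}$, and we take the corresponding function as $\sigma^{i+1}$.

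For some $i\le m$, the point $x_i$ is the output value. By (13), the error for $\sigma^i$ exceeds $|T|^{1/2}\rho_i\ge\varepsilon$. This is a contradiction. ∎

Next we relate the number of renewals to the quadratic constant. On a quasi-uniform mesh, take $K=C(n/(m+1))^{1/2}$ and $\eta\le g$, where $0\le m<n$. By Lemmas 5 and 6, Algorithm 1 then makes at most $m$ renewals, and its quadratic constant on $\mathcal C$ is at most $C(n/(m+1))^{1/2}$. For $m=0$ this is the factor $h^{-d/2}$ of Newton's method. The dependence on $m$ is sharp.

**Theorem 4.** *Let the mesh be quasi-uniform, and let $1\le m+1\le cn$. Suppose that a method, given $u_0$, evaluates all elements at $u_0$, makes at most $m$ further evaluations, and returns $u_1$. Then there are problems in $\mathcal C$ and initial guesses, with arbitrarily small $\|e_0\|_a>0$, such that*

$$\|e_1\|_a\ge c\Big(\frac n{m+1}\Big)^{1/2}\|e_0\|_a^2 .$$

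*Proof.* By shape regularity, we can select $2(m+1)$ elements for which the supports of the $\varphi_T$ have disjoint interiors. For small $\delta>0$, put $u_0=3\delta\sum\varphi_T$, summed over these elements. With $\kappa=((m+1)/n)^{1/2}$, the norm $\|u_0\|_a$ is of order $\delta\kappa$.

Run the method with all $\sigma_T=0$, so that $u^*=0$. There is a set $S$ of $m+1$ selected elements that are evaluated only at $t=3\delta$. On these, replace $\sigma_T$ by $\frac12c_\psi\delta^2\psi(t/\delta)$. This function vanishes near $3\delta$, so $u_1$ is unchanged.

For the new problem,

$$\langle G(0),v\rangle=\tfrac12c_\psi\delta^2\sum_{T\in S}|T|\,\nu_T\cdot\nabla v|_T .$$

The Cauchy–Schwarz inequality and the choice $v=\sum_{T\in S}\varphi_T$ show that $\|G(0)\|_*$ is of order $\delta^2\kappa$. By (4), so is the norm of the new solution. Both problems therefore have initial errors of order $\delta\kappa$, and for one of them $\|e_1\|_a\ge c\delta^2\kappa$. ∎

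To bound the total number of evaluations from below, we need to know how the solution responds to a change on one element.

**Lemma 7.** *Let two problems in $\mathcal C$ differ only on $T$, with functions $\sigma_T,\tilde\sigma_T$ and solution values $t_T,\tilde t_T$. Put $\Delta=\tilde\sigma_T(t_T)-\sigma_T(t_T)$. Then*

$$c|\Delta|\le|\tilde t_T-t_T|\le2|\Delta| .$$

*Proof.* Let $u,\tilde u$ be the solutions, and put $w=\tilde u-u$. The operator $\tilde G$ of the second problem satisfies

$$\langle\tilde G(\tilde u)-\tilde G(u),v\rangle=-\Delta\,|T|\,\nu_T\cdot\nabla v|_T .$$

The choice $v=w$ gives

$$|T|\,|\tilde t_T-t_T|^2\le\|w\|_a^2\le2|\Delta|\,|T|\,|\tilde t_T-t_T|,$$

which proves the upper bound. The choice $v=\varphi_T$, with (12), gives $\|w\|_a^2\ge c\Delta^2|T|$. Inserting this in the last display proves the lower bound. ∎

**Theorem 5.** *Let the mesh satisfy (1), and let $0<\varepsilon\le\frac14$. For every method of accuracy $\varepsilon$, there is a problem in $\mathcal C$ on which it makes at least*

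$$n\big(\log_2\log_2(1/\varepsilon)-C\big)$$

*evaluations.*

*Proof.* As in Yao's principle [19], we average over random problems. Put

$$J=\lfloor\log_2\log_2(1/\varepsilon)\rfloor-1,\qquad\delta_l=4^{l+1}2^{-2^l},\qquad\kappa_l=c_\psi2^{-l}\delta_l^2\quad(l\ge4).$$

We may assume $J\ge4$. Note that $\delta_4=2^{-6}$, $\delta_{l+1}=4^{-l}\delta_l^2$ and $\delta_J\ge\varepsilon^{1/2}$. With independent variables $\xi_{T,l,i}$, uniform on $[-1,1]$, define

$$\sigma_T(t)=\sum_{l=4}^J\kappa_l\sum_{i\in\mathbb Z}\xi_{T,l,i}\,\psi(t/\delta_l-i).$$

At most four terms of each level $l$ are active at any point. Hence $\sigma_T$, $\sigma_T'$ and $\sigma_T''$ are bounded by $4\sum_{l\ge4}2^{-l}=\frac12$, and the problem belongs to $\mathcal C$.

*Step 1: a level is rarely skipped.* Fix $T$, $m\ge1$ and $4\le l\le J$. Let $H_{m,l}$ be the event that $x_m$ exists and that

$$|x_m-t_T|\le3\delta_{l+1},\qquad|x_i-t_T|>3\delta_l\quad\text{for all }i<m .$$

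We claim that

$$\mathbb P(H_{m,l})\le C2^{-l}.\tag{14}$$

Condition on all variables except those of level $l$ on $T$. Let $t^\circ$ be the value of $t_T$ when this level is set to zero, and let $i^\circ$ be a nearest integer to $t^\circ/\delta_l$. Whatever the variables of this level are, Lemma 7 gives $|t_T-t^\circ|\le8\kappa_l\le\delta_l/2$. Therefore

$$|t_T-i^\circ\delta_l|\le\delta_l,\qquad\psi(t_T/\delta_l-i^\circ)=1.\tag{15}$$

Now condition also on all remaining variables except $\xi=\xi_{T,l,i^\circ}$. This variable is still uniform, because $i^\circ$ does not depend on level $l$ of $T$. By (15) and Lemma 7,

$$|t_T(\xi)-t_T(\xi')|\ge c\kappa_l|\xi-\xi'|.\tag{16}$$

Suppose that $H_{m,l}$ occurs for one value of $\xi$. By (15), the points $x_1,\dots,x_{m-1}$ of that run lie outside the closed support of $\psi(\cdot/\delta_l-i^\circ)$. Thus no answer received before the choice of $x_m$ depends on $\xi$, whether it comes from $T$ or from another element. It follows that $x_m$ is the same for all $\xi$. By (16), the set of $\xi$ for which $|x_m-t_T(\xi)|\le3\delta_{l+1}$ has diameter at most $C\delta_{l+1}/\kappa_l\le C2^{-l}$. This proves (14).

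*Step 2: the count for one element.* Let $F_T$ be the event $|x_{m_T+1}-t_T|\le\varepsilon^{1/2}$. Suppose that $F_T$ occurs and that $m_T+1+j\le J$ for some $j\ge4$. Then

$$|x_m-t_T|\le3\delta_{m+j}$$

holds for $m=m_T+1$. Take the smallest $m$ for which it holds. Since the $\delta_l$ decrease, the event $H_{m,m+j-1}$ occurs. Summing (14) over $m$ gives

$$\mathbb P\big(F_T\text{ and }J-m_T\ge j+1\big)\le C2^{-j}\qquad(j\ge4).$$

Summing over $j$, we obtain

$$\mathbb E\,(J-m_T)_+\le C+J\,\mathbb P(F_T\text{ fails}).$$

*Step 3: summation over the elements.* Apply (1) to $y_T=\varepsilon^{-1/2}|x_{m_T+1}-t_T|$. By (13), in every run $F_T$ fails for at most $Cn\varepsilon^{\alpha/2}$ elements. Since $J\varepsilon^{\alpha/2}\le C$,

$$\mathbb E\sum_Tm_T\ge nJ-Cn-CnJ\varepsilon^{\alpha/2}\ge n(J-C).$$

Some problem in $\mathcal C$ requires at least this many evaluations, up to an increase of $C$. ∎

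Theorems 2 and 5 show that the optimal worst case number of evaluations on $\mathcal C$ is $n\log_2\log_2(1/\varepsilon)+O(n)$, and that Algorithm 2 attains it. The decomposition enters only through (2), so any preconditioner with that property may replace $M$; see [15] for further Schwarz constructions.
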